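\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\MID}{\mathrm{MID}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Unavoidable Marginal Incentive to Deviate\\ in Core-Selecting Auctions with XOR Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abhishek and Hajek proposed a basic test for core-selecting auctions: a winner's price should rise no faster than her bid. We show that once buyers may submit two mutually exclusive bids, no deterministic bidder-optimal payment rule passes this test. With $w$ winners, the worst-case rate of increase under any such rule is at least $8/7$ for $w\ge 21$, and at least $2-o(1)$ as $w$ grows. For rules that minimize revenue over the core, as is done in spectrum auctions, the best possible worst-case rate is $w^{(1/2+o(1))w}$. We also find how much is gained by minimizing only approximately. If the total paid above Vickrey prices may exceed its minimum by a factor $1+\varepsilon$, the best possible worst-case rate is $\Theta(1+w/\varepsilon)$ for all $\varepsilon\ge 2^{-w/12}$. This order is attained by rules that average over randomly weighted revenue objectives.
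\end{abstract}

\section{Introduction}\label{sec:intro}

A core-selecting auction charges prices that no coalition of buyers can outbid. Such prices are rarely unique, and the usual advice is to make them as low as possible. Day and Milgrom \cite{DM} gave the reason. The most that a truthful winner can gain by deviating is the excess of her price over her Vickrey price, which we call her \emph{regret}. A \emph{bidder-optimal} rule makes the vector of regrets Pareto minimal, and a rule that selects from the \emph{minimum revenue core} (MRC) minimizes their sum. The rule most used in practice picks the MRC point nearest to the Vickrey prices \cite{DC}.

Erdil and Klemperer \cite{EK} argued that small deviations matter too, because they are easy to find and carry little risk. Abhishek and Hajek \cite{AH} therefore studied the \emph{marginal incentive to deviate} (MID) of an individual winner, the rate at which her price rises with her own bid. A first-price auction has MID one, and they regarded doing no worse as a minimal requirement. For single-minded buyers, they verified the requirement for Vickrey-nearest pricing on star networks, conjectured it for the quadratic rule on all networks, and proved that every core-selecting rule has worst-case MID at least $1-1/w$ when there are $w$ winners. They closed by asking about general combinatorial auctions, about other payment rules, and about the design of approximately strategyproof mechanisms.

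Later work has mostly asked whether a price can \emph{fall} when a bid rises. This can happen under the Vickrey-nearest rule \cite{BWS}, although not in certain classes of markets \cite{FLMWW}, and other MRC rules avoid it for single-parameter buyers \cite{MT}. Price derivatives of several MRC rules have been computed in a three-buyer market \cite{BS}. We know of no earlier lower bound above one on the MID of all bidder-optimal rules, or of all MRC rules.

There is a related literature on cooperative games. A MID of at most one says that a winner's reported surplus is monotone in her winning bid, and Young \cite{Young} proved that no core selection on general games is coalitionally monotone. His theorem does not apply here, since the seller is a veto player and first-price payments are monotone (see also \cite{AF}). Kumabe and Yoshida \cite{KY} obtain Lipschitz allocations for matching and spanning tree games by relaxing the core. We keep the core constraints exact.

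This paper allows XOR bids, so that a buyer may bid on several bundles and win at most one. It asks whether \emph{any} rule can combine low regret with a low MID. The results, all for the worst case over markets with $w$ winners, are as follows.
\begin{enumerate}
\item Every deterministic bidder-optimal rule has MID at least $8/7$ for $w\ge21$, and at least $2-O(w^{-1/4})$. Two bids per buyer suffice. No continuity or symmetry of the rule is assumed.
\item Every MRC rule has MID at least $w^{(1/2-o(1))w}$, even if just one buyer submits a second bid. The Vickrey-nearest MRC rule matches this exponent.
\item Among core-selecting rules whose total regret is at most $1+\varepsilon$ times the minimum, the optimal MID is $\Theta(1+w/\varepsilon)$ for all $\varepsilon\ge2^{-w/12}$.
\end{enumerate}
Thus, for deterministic rules, the requirement of \cite{AH} is incompatible with the recommendation of \cite{DM}. Second bids are necessary for this conclusion (see Section~\ref{sec:model}), and we make no claim about the single-minded conjecture of \cite{AH}.

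Section~\ref{sec:model} sets up the model and shows how to build markets with a prescribed core. Sections~\ref{sec:bo}, \ref{sec:mrc} and \ref{sec:approx} prove the three results in order. Section~\ref{sec:concl} lists what remains open.

\section{Model and Preliminaries}\label{sec:model}

There is one seller, a finite set of items and a finite set $N$ of buyers. Each buyer submits finitely many bids, each consisting of a bundle and a nonnegative amount. An \emph{allocation} $Y$ accepts at most one bid per buyer, with disjoint bundles, and $b(Y)$ is the total amount accepted. Let $V(C)$ be the largest value of $b(Y)$ using only bids of buyers in $C$. Fix an efficient allocation $X$, so $b(X)=V(N)$. Let $W$ be its set of winners, let $w=|W|\ge2$, and let $b_i$ be the accepted bid of $i\in W$. Losers pay nothing.

For a vector $u$ we write $u(S)=\sum_{i\in S}u_i$. The unit vectors are $e_i$, and $\one$ is the all-ones vector.

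A winner who pays $p_i$ receives the \emph{discount} $u_i=b_i-p_i$. Define
\[
f(S)=V(N)-V(N\setminus S),\qquad S\subseteq W.
\]
This function is nondecreasing, and $f(\emptyset)=0$. In terms of discounts, the \emph{core} is
\[
U(f)=\{u\ge0:\ u(S)\le f(S)\ \text{ for all } S\subseteq W\}.
\]
Equivalently, $u\ge 0$ and
\begin{equation}\label{eq:block}
u(E_Y)\le b(X)-b(Y)\quad\text{for every allocation } Y,
\end{equation}
where $E_Y$ is the set of buyers in $W$ who get nothing in $Y$.

The Vickrey discount is $\pi_i=f(\{i\})$, and the Vickrey price is $v_i=b_i-\pi_i$. Since $\pi_ie_i\in U(f)$, the largest value of $u_i$ on the core is $\pi_i$. The \emph{regret} of winner $i$ is
\[
r_i=p_i-v_i=\pi_i-u_i\ge0.
\]
Let $R$ be the minimum of $r(W)$ over the core. The minimizers form the MRC.

A \emph{rule} assigns a core price vector to each bid profile and efficient allocation. Rules are deterministic unless we say otherwise. A rule is \emph{bidder-optimal} if no other core price vector is ever coordinatewise at most the selected one. It is \emph{$\varepsilon$-optimal} if it always has $r(W)\le(1+\varepsilon)R$. An \emph{MRC rule} is a $0$-optimal rule, and every such rule is bidder-optimal.

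Suppose winner $i$ raises her winning bid by $t>0$ while all other bids, including her own losing bids, stay fixed. Then $X$ remains efficient. Primes denote quantities after the raise. The worst-case MID of a rule is
\[
\MID_w=\sup\frac{p_i'-p_i}{t},
\]
where the supremum is over all markets with $w$ winners, all winners $i$ and all $t>0$. The raise adds $t$ to $V(N)$. It adds between $0$ and $t$ to $V(N\setminus S)$, and nothing if $i\in S$. Hence
\begin{equation}\label{eq:raise}
f\le f'\le f+t,\qquad f'(S)=f(S)+t\ \text{ if } i\in S.
\end{equation}
In particular $v_i'=v_i$, so $p_i'-p_i=r_i'-r_i$.

Two easy observations locate the difficulty. First, if regret is ignored, the rule $u=\pi/w$ is core-selecting by convexity. Its MID is $1-1/w$, which matches the lower bound in \cite[Prop.~IV.1]{AH}.

Second, if all buyers are single-minded, selecting the MRC price vector nearest to zero gives MID at most one (compare \cite{EK,MT}). In that case a raise changes the set of core prices only by relaxing $p_i\le b_i$. If $p_i<b_i$, convexity shows that the selected point does not move. If $p_i=b_i$, the price rises by at most $t$.

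The next example shows the effect of one extra bid. The items are $O,F,A_1,\dots,A_4$. Buyer $0$ bids $10+t$ for $O$, or $5$ for $F$. For $k=1,\dots,4$, buyer $k$ bids $10$ for $A_k$. Seven single-minded rivals bid $7$ for $\{O,F\}$, $14$ for each $\{O,A_k\}$, and $25$ for each of $\{O,F,A_1,A_2\}$ and $\{O,F,A_3,A_4\}$. For $t\in[0,1]$, buyers $0,\dots,4$ win, and the core is given by $u\ge0$ and
\begin{gather*}
u_0\le3+t,\qquad u_k\le1+t\quad(1\le k\le4),\\
u_0+u_1+u_2\le5+t,\qquad u_0+u_3+u_4\le5+t.
\end{gather*}
The MRC is the single point $(3,1,1,1,1)$ at $t=0$, and the single point $(2,2,2,2,2)$ at $t=1$. So under every MRC rule, buyer $0$ pays $7$ if she bids $10$, and $9$ if she bids $11$.

Our lower bounds use a general version of this construction. In it, $\theta_i$ is the amount that buyer $i$ adds to her winning bid.

\begin{lemma}\label{lem:real}
Let $(S_j,D_j,c_j)$ be finitely many triples, where the sets $S_j$ are nonempty and cover $W$, $D_j\subseteq W\setminus S_j$, and $c_j\in\mathbb R$. Let $\Theta\subset\mathbb R^W$ be a bounded set on which every
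\[
g_j(\theta)=c_j+\theta(S_j\cup D_j)
\]
is positive. Then there is a market with the following properties. Buyer $i\in W$ has a bid of amount $B+\theta_i$, where $B$ is a constant, and no other bid depends on $\theta$. For each $\theta\in\Theta$, the unique efficient allocation accepts exactly these bids, and the core is
\begin{equation}\label{eq:real}
\{u\ge0:\ u(S_j)\le g_j(\theta)\ \text{ for all } j\}.
\end{equation}
Buyers in $\bigcup_jD_j$ submit two bids, and all others submit one.
\end{lemma}

\begin{proof}
Choose $a$ larger than every value of every $g_j$ on $\Theta$. The items are $\omega$ and, for each $i\in W$, $\alpha_i$ and $\beta_i$. Buyer $i$ bids $B+\theta_i$ for $\alpha_i$. If she lies in some $D_j$, she also bids $a$ for $\beta_i$. For each $j$, a rival bids $B|S_j|+(B-a)|D_j|-c_j$ for
\[
\{\omega\}\cup\{\alpha_i:i\in S_j\cup D_j\}\cup\{\beta_i:i\in S_j\}.
\]
Take $B$ so large that the rivals' bids are positive and $B+\theta_i>a$ on $\Theta$. Let $X$ give $\alpha_i$ to $i$ for every $i\in W$.

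Because of $\omega$, an allocation $Y$ accepts at most one rival. If it accepts rival $j$, then $S_j\subseteq E_Y$ and
\[
b(X)-b(Y)\ge g_j(\theta)+a|E_Y\setminus S_j|>0.
\]
The first inequality is an equality, with $E_Y=S_j$, when the buyers in $D_j$ take their items $\beta_i$ and those outside $S_j\cup D_j$ keep their items $\alpha_i$. If $Y\ne X$ accepts no rival, then $b(X)-b(Y)$ is positive and at least $a|E_Y|$.

So $X$ is uniquely efficient, and the constraints in \eqref{eq:real} are among those in \eqref{eq:block}. They force $u_i<a$ for all $i$, and therefore imply all the others.
\end{proof}

We mostly use the lemma in terms of regrets. Below, $\Gamma_i$ is the set of other winners whose Vickrey discounts grow with the bid of $i$.

\begin{lemma}\label{lem:regret}
Take finitely many sets $S_j\subseteq W$ with $|S_j|\ge2$, sets $D_j\subseteq W\setminus S_j$ and $\Gamma_i\subseteq W\setminus\{i\}$, numbers $d_j^0$, and a bounded set $\Theta$. Put
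\[
d_j(\theta)=d_j^0+\sum_{i\in W}|\Gamma_i\cap S_j|\,\theta_i-\theta(D_j).
\]
There is a market as in Lemma~\ref{lem:real} whose core for $\theta\in\Theta$, in terms of regrets, is
\[
\{0\le r\le\pi:\ r(S_j)\ge d_j(\theta)\ \text{ for all } j\},
\]
with every $\pi_i$ larger than any prescribed constant. Buyer $i$ has a second bid only if $\Gamma_i\neq\emptyset$ or $i\in\bigcup_jD_j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:real} to the triples $(\{k\},\{i:k\in\Gamma_i\},K)$ for $k\in W$, together with the triples $(S_j,D_j,K|S_j|-d_j^0)$. For large $K$, all right-hand sides are positive, and those of the second kind exceed those of the first. Hence
\[
\pi_k=K+\theta_k+\sum_{i:\,k\in\Gamma_i}\theta_i .
\]
Summing over $k\in S_j$ gives $\pi(S_j)-g_j(\theta)=d_j(\theta)$.
\end{proof}

\section{Bidder-Optimal Rules and the MID}\label{sec:bo}

The main result of the paper is the following impossibility.

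\begin{prop}\label{prop:bo}
Every deterministic bidder-optimal rule satisfies
\[
\MID_w\ge 8/7\quad\text{for } w\ge21,
\]
and $\MID_w\ge2-O(w^{-1/4})$, with an absolute implied constant. Both bounds hold on markets in which each buyer submits at most two bids and the efficient allocation is unique.
\end{prop}

The example in Section~\ref{sec:model} left the rule no choice. A bidder-optimal rule has far more freedom, so the proof has to be global. We first show that a small MID forces many overlapping core constraints to be tight at once. We then show that tight constraints determine the average MID of the winners, whatever else the rule does.

\subsection{A market built from points and lines}

Consider a finite set of \emph{points} and $m$ subsets called \emph{lines}. Each line has $s\ge2$ points, and each point lies on $k\ge1$ lines. We require that
\begin{itemize}
\item[(a)] two lines share at most one point, and
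\item[(b)] a point off a line is collinear with at most one point of that line.
\end{itemize}
Each point is a winner. Each line $j$ also has $n\ge1$ \emph{private} winners of its own. Let $S_j$ consist of the points and the private winners of line $j$. Put
\[
q=|S_j|-1=s+n-1,\qquad w_0=m(n+s/k),
\]
so that there are $w_0$ winners. Define
\[
\Gamma_i=\bigcup_{j:\,i\in S_j}S_j\setminus\{i\},\qquad
D_j=\{i\notin S_j:\Gamma_i\cap S_j\ne\emptyset\}.
\]
If $i\in S_j$, then $|\Gamma_i\cap S_j|=q$. If $i\notin S_j$, then $|\Gamma_i\cap S_j|\le1$, by (a) when $i$ is private and by (b) when $i$ is a point. With $d_j^0=0$, Lemma~\ref{lem:regret} therefore gives, for any bounded $\Theta$, a market whose core is
\begin{equation}\label{eq:lines}
0\le r\le\pi,\qquad r(S_j)\ge q\,\theta(S_j)\quad(1\le j\le m).
\end{equation}
To reach any $w\ge w_0$, add winners with fixed bids on uncontested items. They play no further role.

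Fix a bidder-optimal rule, and write $r(\theta)$ for its regrets. Whenever $r_i(\theta)>0$, the constraint of some $S_j$ containing $i$ is tight, since otherwise the price of $i$ could be lowered.

Suppose that $\mu>0$ is an upper bound on the MID of the rule on all these markets, and that $\mu<q/s$. Define
\[
\Omega=\{\theta:\ s\mu/q<\theta(S_j)<1\ \text{ for all } j\}.
\]

\begin{lemma}\label{lem:tight}
Let $\theta\in\Omega$, and suppose that $\Theta$ contains $\theta$ and all the points $\theta-e_i$. Then $0\le r_i(\theta)\le\mu$ for all $i$, and
\[
\sum_{i\in S_j}r_i(\theta)=q\,\theta(S_j)\quad\text{for all } j.
\]
\end{lemma}

\begin{proof}
At $\theta-e_i$, each line constraint containing $i$ has a negative right-hand side, so it is not tight. Thus $r_i(\theta-e_i)=0$, and the MID bound gives $r_i(\theta)\le\mu$.

The points of line $j$ therefore have total regret at most $s\mu<q\,\theta(S_j)$. By \eqref{eq:lines}, some private winner of that line has positive regret. She belongs only to $S_j$, so that constraint is tight.
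\end{proof}

\subsection{The average MID}

Suppose for a moment that $r$ is affine on $\Omega$. It is bounded there, so its Jacobian vanishes on the directions that preserve every $\theta(S_j)$. By Lemma~\ref{lem:tight}, the Jacobian is then $q$ times a projection of rank $m$. Its trace, which is the sum of the winners' MIDs, equals $qm$.

The next lemma reaches the corresponding bound for an arbitrary rule by averaging. The device is in the spirit of the linearization of Lipschitz retractions in Banach spaces \cite{Lin}. We average over a lattice, so not even measurability is needed.

\begin{lemma}\label{lem:trace}
Under the assumptions above, $\mu w_0\ge qm$.
\end{lemma}

\begin{proof}
Designate one private winner on each line. Put $y_j=\theta(S_j)$, and let $z$ list the coordinates $\theta_i$ of the $w_0-m$ undesignated winners. The linear map $\theta\mapsto(y,z)$ has determinant $\pm1$.

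Fix $\delta>0$. Let $\varphi$ be a smooth probability density with compact support in $(s\mu/q,1)^m$. Let $\psi$ be a smooth, compactly supported probability density on $\mathbb R^{w_0-m}$ with
\[
\sum_l\int|\partial_l\psi|\le\delta.
\]
Such a $\psi$ is obtained by dilating any fixed smooth density of compact support. Then $\rho(\theta)=\varphi(y)\psi(z)$ is a probability density with compact support in $\Omega$. Use the market for which $\Theta$ is the set of points within distance one of this support.

For $0<h\le1$, consider the finite sum
\[
I_h=h^{w_0}\sum_{\theta\in h\mathbb Z^{w_0}}\rho(\theta)\sum_i\frac{r_i(\theta+he_i)-r_i(\theta)}{h}.
\]
Each difference quotient is at most $\mu$. Hence
\begin{equation}\label{eq:Iup}
\limsup_{h\to0}I_h\le\mu w_0.
\end{equation}
Shifting the index of summation gives
\begin{align*}
I_h&=h^{w_0}\sum_\theta\sum_ir_i(\theta)\frac{\rho(\theta-he_i)-\rho(\theta)}{h}\\
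&=-h^{w_0}\sum_\theta\sum_ir_i(\theta)\frac{\partial\rho}{\partial\theta_i}(\theta)+O(h).
\end{align*}
The error bound holds because $\rho$ is smooth, only points of $\Theta$ contribute, and $0\le r\le\pi$ is bounded on $\Theta$.

By the chain rule,
\[
\frac{\partial\rho}{\partial\theta_i}=\psi\sum_{j:\,i\in S_j}\partial_j\varphi+\varphi\,\partial_i\psi,
\]
where the last term is absent if $i$ is designated. On the support of $\rho$, Lemma~\ref{lem:tight} now yields
\[
-\sum_ir_i\frac{\partial\rho}{\partial\theta_i}\ \ge\ -q\,\psi\sum_jy_j\,\partial_j\varphi-\mu\,\varphi\sum_l|\partial_l\psi|.
\]
Off the support, both sides vanish. The right-hand side is continuous and compactly supported, so its Riemann sums converge to its integral. Integration by parts gives $-\int y_j\,\partial_j\varphi=1$ for each $j$. Therefore
\[
\liminf_{h\to0}I_h\ge qm-\mu\delta.
\]
Together with \eqref{eq:Iup}, this gives $\mu w_0\ge qm-\mu\delta$. The market depends on $\delta$, but $\mu$, $w_0$, $q$ and $m$ do not, so we may let $\delta\to0$.
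\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bo}]
By Lemma~\ref{lem:trace}, any positive upper bound $\mu$ on the MID satisfies $\mu\ge q/s$ or $\mu\ge qm/w_0$. Thus, for $w\ge w_0$,
\begin{equation}\label{eq:general}
\MID_w\ge\min\left\{\frac{s+n-1}{s},\ \frac{s+n-1}{n+s/k}\right\}.
\end{equation}
The rows and columns of a $3\times3$ grid satisfy (a) and (b), with $m=6$, $s=3$ and $k=2$. Taking $n=2$ gives $w_0=21$ and the bound $\min\{4/3,8/7\}=8/7$.

For every prime power $\nu$ there is a generalized quadrangle of order $(\nu,\nu)$ \cite[Ch.~3]{PT}. This is a system satisfying (a) and (b), with $s=k=\nu+1$ and $m=(\nu+1)(\nu^2+1)$. Taking $n=\nu+1$ gives $w_0=m(\nu+2)=\Theta(\nu^4)$, and the right-hand side of \eqref{eq:general} becomes $2-3/(\nu+2)$. For large $w$, let $\nu$ be the largest power of two for which $w_0\le w$.
\end{proof}

\section{Minimum Revenue Rules and the MID}\label{sec:mrc}

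Minimizing total revenue is much more costly than bidder-optimality alone. Let $\chi(n)$ be the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$. Block diagonal matrices show that $\chi$ is nondecreasing. Alon and V\~u \cite{AV} proved that
\[
\chi(n)=n^{(1/2+o(1))n}.
\]

\begin{prop}\label{prop:mrc}
For $w\ge4$, every MRC rule has $\MID_w\ge\chi(w-3)$, even on markets where one buyer submits two bids and all others submit one. The Vickrey-nearest MRC rule has $\MID_w\le1+2w^{3/2}\chi(w)$ on all markets. Consequently, both its worst-case MID and the best one achievable by an MRC rule are $w^{(1/2+o(1))w}$.
\end{prop}

\begin{proof}
For the lower bound, let $n=w-3$. Choose an invertible $n\times n$ zero-one matrix $Q$ and indices $j,k$ with $|(Q^{-1})_{jk}|=\chi(n)$. Let $T_l$ be the support of row $l$, and put $\sigma=e_k$. The winners are $0$, $*$, and the members of $I=\{1,\dots,n+1\}$. Put $J=\{j\}$ if $(Q^{-1})_{jk}<0$, and $J=I\setminus\{j\}$ otherwise.

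Only buyer $0$ changes her bid, by $t\in[0,1]$. Write $u=\one+\xi$. By Lemma~\ref{lem:real}, with every set $D$ either empty or $\{0\}$, there is a market whose core is given by $u\ge0$ and
\begin{gather}
\xi(T_l)\le\sigma_lt,\qquad \xi(I\setminus T_l)\le(1-\sigma_l)t,\label{eq:m1}\\
\xi_0+\xi_*\le t,\label{eq:m2}\\
\xi(J)+\xi_*\le t,\qquad \xi_0+\xi(I\setminus J)\le t,\label{eq:m3}
\end{gather}
where $1\le l\le n$.

Adding any pair in \eqref{eq:m1} to \eqref{eq:m2} gives $\xi(W)\le2t$, and so does adding the pair in \eqref{eq:m3}. A core point therefore has $\xi(W)=2t$ exactly when all of \eqref{eq:m1}--\eqref{eq:m3} are equalities. These equalities have a unique solution, determined by
\begin{gather*}
(\xi_1,\dots,\xi_n)^T=tQ^{-1}\sigma,\qquad \xi(I)=t,\\
\xi_0=\xi(J),\qquad \xi_*=t-\xi_0.
\end{gather*}
For small $t\ge0$ this solution has $u\ge0$, so it is the only MRC point. By the choice of $J$, either $\xi_0=-\chi(n)t$ or $\xi_0=(1-\chi(n))t$. The price of buyer $0$ thus exceeds its value at $t=0$ by $t-\xi_0\ge\chi(n)t$.

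For the upper bound, let $u(f)$ be the MRC point nearest to $\pi$. It lies in the relative interior of a face of the MRC, which is also a face of the core. So it is the orthogonal projection of $\pi$ onto the affine hull of that face. This hull has the form $\{u:Au=g\}$, where $A$ is a zero-one matrix with independent rows, and each entry of $g$ is zero or a value of $f$. Hence
\begin{equation}\label{eq:piece}
u(f)=P\pi+A^+g,
\end{equation}
where $P$ is the orthogonal projection onto $\ker A$ and $A^+g$ is the least-norm solution of $Au=g$.

Formula \eqref{eq:piece} is one of finitely many linear functions of $f$. Solving $Au=g$ on the columns of an invertible square submatrix of full rank shows that $\|A^+g\|_2\le w^{3/2}\chi(w)\|g\|_\infty$ for every $g$. Also $\|P\pi\|_2\le\sqrt w\,\|\pi\|_\infty$. So each of these linear functions has Lipschitz constant at most $2w^{3/2}\chi(w)$ in the supremum norm.

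The MRC is the bounded, nonempty solution set of a linear program in which only the right-hand side varies. By Hoffman's bound \cite{Hof}, it is continuous in $f$ in the Hausdorff metric. Therefore $u$ is continuous along the segment from $f$ to $f'$. A continuous function on a segment that agrees at each point with one of finitely many affine functions inherits their largest Lipschitz constant. With \eqref{eq:raise}, this gives
\[
p_i'-p_i=t-(u_i'-u_i)\le\bigl(1+2w^{3/2}\chi(w)\bigr)t.\qedhere
\]
\end{proof}

\section{The Trade-off Between Regret and the MID}\label{sec:approx}

The superexponential growth disappears if a little extra regret is allowed. Let $\mu^*(w,\varepsilon)$ be the infimum of $\MID_w$ over all $\varepsilon$-optimal rules.

\begin{prop}\label{prop:trade}
For $w\ge2$ and $\varepsilon\ge2^{-w/12}$,
\[
\max\Bigl\{1-\frac1w,\ \frac{w}{264\,\varepsilon}\Bigr\}\le\mu^*(w,\varepsilon)\le2+\frac{64w}{\varepsilon}.
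\]
The upper bound holds for every $\varepsilon>0$. The lower bound holds even if all buyers but one are single-minded and that buyer submits at most two bids.
\end{prop}

The term $1-1/w$ is the bound of \cite{AH}. The rest is proved in Lemmas~\ref{lem:small}--\ref{lem:chain}. The lower bounds here and in Proposition~\ref{prop:mrc} also apply to the expected prices of randomized rules, because the $\varepsilon$-optimal core points form a convex set.

\subsection{Rules with random weights}

Draw independent weights $c_i$ uniformly from $[1,1+\varepsilon]$, and find the core prices that minimize $\sum_ic_ip_i$. The minimizer is almost surely unique. The \emph{random-weight rule} charges its expectation. This is a variant of the Steiner point of a convex body, and we use the classical idea behind the Lipschitz continuity of that point, which is to integrate the gradient of the support function \cite{Sch}.

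\begin{lemma}\label{lem:small}
For $\varepsilon>0$, the random-weight rule is $\varepsilon$-optimal and has
\[
\MID_w\le(w-1)\Bigl(\frac1\varepsilon+\frac12\Bigr).
\]
This is at most $2w/\varepsilon$ when $\varepsilon\le2$.
\end{lemma}

\begin{proof}
Let $u^c$ and $r^c$ be the discounts and regrets chosen for the weights $c$, and let $r^*$ be in the MRC. Then
\[
r^c(W)\le c\cdot r^c\le c\cdot r^*\le(1+\varepsilon)R.
\]
Averaging preserves this bound and membership in the core.

The function $h_f(c)=\max_{u\in U(f)}c\cdot u$ is Lipschitz and has gradient $u^c$ almost everywhere. Integrating over $c_i$ shows that the rule gives the discount
\begin{equation}\label{eq:steiner}
\bar u_i=\frac1\varepsilon\,\E\bigl[h_f(1+\varepsilon,c_{-i})-h_f(1,c_{-i})\bigr].
\end{equation}

Let winner $i$ raise her bid by $t$. If $u\in U(f)$, then $u+te_i\in U(f')$ by \eqref{eq:raise}. If $u'\in U(f')$, then $(u'-t\one)^+\in U(f)$. Indeed, if $S^+=\{k\in S:u_k'>t\}$ is nonempty, the sum of this vector over $S$ is at most $f'(S^+)-t\le f(S)$. Consequently
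\[
c_it\le h_{f'}(c)-h_f(c)\le t\,c(W).
\]
Use the left inequality at $c_i=1+\varepsilon$ and the right one at $c_i=1$. Then \eqref{eq:steiner} gives
\[
\bar u_i'-\bar u_i\ge\frac t\varepsilon\Bigl[\varepsilon-(w-1)\Bigl(1+\frac\varepsilon2\Bigr)\Bigr].
\]
The price rises by $t-(\bar u_i'-\bar u_i)$, which proves the claim.
\end{proof}

The bound in Lemma~\ref{lem:small} does not fall below $(w-1)/2$. For large $\varepsilon$ we do better by first imposing a common surcharge on all winners, and applying random weights to what is left.

\begin{lemma}\label{lem:large}
For $\varepsilon\ge2$, there is an $\varepsilon$-optimal rule with $\MID_w\le2+64w/\varepsilon$.
\end{lemma}

\begin{proof}
Put $d(S)=\pi(S)-f(S)$. For $c\in[1,2]^W$ and real $\lambda$, let $H_f(c,\lambda)$ be the minimum of $c\cdot x$ subject to
\begin{equation}\label{eq:cover}
x\ge0,\qquad x(S)+\lambda|S|\ge d(S)\quad(S\subseteq W).
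\end{equation}
This function is finite and nonnegative. It is concave in $c$, and convex and nonincreasing in $\lambda$. Moreover, $H_f(c,\lambda)\le2H_f(\one,\lambda)$ and $H_f(\one,0)\le R$.

If $x$ satisfies \eqref{eq:cover}, then $u=(\pi-\lambda\one-x)^+$ is in the core. To see this, apply \eqref{eq:cover} to $S^+=\{k\in S:u_k>0\}$, which gives $u(S)\le f(S^+)\le f(S)$.

Let $K=4w/\varepsilon$, and let $\tau\ge0$ be the unique solution of
\[
H_f(\one,\tau)=K\tau.
\]
Let $\bar x$ be the expectation of the minimizer defining $G(c)=H_f(c,2\tau)$, for $c$ uniform on $[1,2]^W$. The rule charges
\[
p_i=\min\{b_i,\ v_i+2\tau+\bar x_i\}.
\]
These prices are in the core by the previous paragraph. Since $\tau\le R/K$ and $\bar x(W)\le2R$, the total regret is at most
\[
2w\tau+2R\le(\varepsilon/2+2)R\le(1+\varepsilon)R.
\]

Now let winner $i$ raise her bid by $t$. By \eqref{eq:raise}, $|d'(S)-d(S)|\le t|S|$. Therefore
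\begin{equation}\label{eq:shift}
H_{f'}(c,\lambda)\le H_f(c,\lambda-t),
\end{equation}
and the same holds with $f$ and $f'$ exchanged. In particular $H_{f'}(\one,\tau+t)\le K\tau$, so $\tau'\le\tau+t$. By symmetry, $|\tau'-\tau|\le t$.

We claim that $|G'(c)-G(c)|\le8Kt$. If $\tau<3t$, then $G'(c)\le2K\tau'\le8Kt$. If $\tau\ge3t$, then \eqref{eq:shift} and convexity on $[\tau,2\tau]$ give
\begin{align*}
G'(c)&\le H_f(c,2\tau-3t)\\
&\le G(c)+\frac{3t}{\tau}H_f(c,\tau)\le G(c)+6Kt.
\end{align*}
In both cases $G'(c)-G(c)\le8Kt$. Exchanging $f$ and $f'$ proves the claim.

As in \eqref{eq:steiner}, $\bar x_i=\E[G(2,c_{-i})-G(1,c_{-i})]$, so $\bar x_i$ changes by at most $16Kt$. Since $v_i$ does not change, $p_i$ rises by at most $(2+16K)t$.
\end{proof}

\subsection{Matching lower bounds}

In both constructions only buyer $0$ changes her bid, by an amount $t$. We apply Lemma~\ref{lem:regret} with all $D_j$ empty and with $\Gamma_i$ empty for $i\ne0$. We take $\pi$ large enough that every regret vector exhibited below satisfies $r\le\pi$. The first construction adapts the star network of \cite{AH} by giving its center a second bid.

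\begin{lemma}\label{lem:star}
If $\varepsilon\ge1/32$, then $\mu^*(w,\varepsilon)\ge w/(264\varepsilon)$.
\end{lemma}

\begin{proof}
Let $J=\lceil2\varepsilon\rceil+1\le66\varepsilon$. It suffices to prove the bound $w/(4J)$. If $J\ge w$, this follows from the bound $1-1/w$. Otherwise, put $n=\lfloor(w-1)/J\rfloor\ge w/(2J)$.

Take buyer $0$ and disjoint groups $P_1,\dots,P_J$ of $n$ winners each. Any remaining winners are uncontested. With $\Gamma_0=\bigcup_jP_j$, impose
\[
r_0+r(P_j)\ge nt\qquad(1\le j\le J).
\]
At $t=0$ we have $R=0$, so an $\varepsilon$-optimal rule sets $r_0=0$. At $t=1$ the vector $r=ne_0$ is in the core, so $R\le n$. Every core point then has
\[
r(W)\ge r_0+J(n-r_0)=n+(J-1)(n-r_0).
\]
An $\varepsilon$-optimal rule must therefore set $r_0\ge n-\varepsilon n/(J-1)\ge n/2$. Its MID is at least $n/2\ge w/(4J)$.
\end{proof}

For small $\varepsilon$, we need a market in which two very different ways of sharing the cost are almost equally cheap, and a small raise changes which one is cheaper.

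\begin{lemma}\label{lem:chain}
If $2^{-w/12}\le\varepsilon\le1/32$, then $\mu^*(w,\varepsilon)\ge w/(256\varepsilon)$.
\end{lemma}

\begin{proof}
A \emph{chain of length $\ell\ge0$} consists of $3\ell+1$ winners, whose regrets we denote by $x_0,\dots,x_\ell$ and by $y_k,z_k$ for $0\le k<\ell$. The winner with regret $x_0$ is its \emph{root}. Its constraints, for $0\le k<\ell$, are
\begin{gather*}
x_k+y_k+z_k\ge2^{-k},\\
y_k+x_{k+1}\ge2^{-k-1},\qquad z_k+x_{k+1}\ge2^{-k-1}.
\end{gather*}
Let $\eta_k\ge0$ be the slack in the first constraint. Adding the other two gives $2x_{k+1}\ge x_k-\eta_k$. Hence $x_\ell\ge2^{-\ell}x_0-\sum_k\eta_k$.

Put $C_\ell=\sum_{k<\ell}2^{-k}=2-2^{1-\ell}$. The total regret of the chain is
\begin{equation}\label{eq:chain}
C_\ell+\sum_k\eta_k+x_\ell\ \ge\ C_\ell+\max\{2^{-\ell}x_0,\ x_\ell\}.
\end{equation}
For any $x_0\in[0,1]$, the choice
\[
x_k=2^{-k}x_0,\qquad y_k=z_k=2^{-k-1}(1-x_0)
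\]
is feasible and has total $C_\ell+2^{-\ell}x_0$.

Choose $\ell\ge0$ so that $\gamma=2^{-\ell-1}$ lies in $[16\varepsilon,32\varepsilon)$. Then $\ell\le w/12-5$, so $n=w-6\ell-5\ge w/2$. The winners are a chain of length $\ell$ with root $0$, a chain of length $\ell+1$ with root $*$, and a group $P$ of $n$ others. With $\Gamma_0=P$, add the constraints
\[
r_0+r_*\ge1,\qquad x_\ell+r(P)\ge nt,
\]
where $x_\ell$ belongs to the first chain. Let $C=C_\ell+C_{\ell+1}=4-6\gamma$. By \eqref{eq:chain}, every core point satisfies
\begin{equation}\label{eq:total}
r(W)\ge C+\max\{2\gamma r_0,\ nt\}+\gamma(1-r_0).
\end{equation}

At $t=0$, taking $r_0=0$, $r_*=1$ and $r(P)=0$ shows that $R\le C+\gamma<4$. By \eqref{eq:total}, $r(W)\ge R+\gamma r_0$. An $\varepsilon$-optimal rule therefore has $r_0\le4\varepsilon/\gamma\le1/4$.

At $t=2\gamma/n$, taking $r_0=1$, $r_*=0$ and $r(P)=0$ is feasible, since then $x_\ell=2\gamma=nt$. So $R\le C+2\gamma<4$. By \eqref{eq:total}, $r(W)\ge R+\gamma(1-r_0)$, and the rule has $r_0\ge3/4$.

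A raise of $2\gamma/n$ thus increases the price by at least $1/2$. The MID is at least $n/(4\gamma)\ge w/(256\varepsilon)$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

With XOR bids, protecting an auction against the best deviation and protecting it against small deviations are conflicting goals. Every deterministic bidder-optimal rule is worse at the margin than first price in some market. Exact revenue minimization makes the worst-case MID superexponential in the number of winners. Allowing one percent more total regret brings it down to linear, and no such rule has a smaller order of growth.

We have not determined the optimal MID of deterministic bidder-optimal rules. An exponential upper bound comes from maximizing discounts in a fixed order, that is,
\[
u_k=\min_{S\subseteq\{1,\dots,k-1\}}\bigl(f(S\cup\{k\})-u(S)\bigr).
\]
By induction, a raise of $t$ changes $u_k$ by at most $2^{k-1}t$. The optimum therefore lies between $2-o(1)$ and $1+2^{w-1}$, and we do not know whether it is bounded. Lemma~\ref{lem:tight} uses determinism, so it is also open whether a lottery over bidder-optimal prices can have MID at most one in expectation. Finally, all our bounds concern the worst case. How large the MID is on actual spectrum bids, and how it affects equilibrium bidding, remain to be studied.

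\end{document}
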